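# The Posterior Distribution of a Markov Jump Random C.D.F. with Bounded Rates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Balan's theorem on the posterior distribution of a Markov jump random c.d.f. with bounded jump rates. A single calculation covers every sample size, including samples with ties. It shows that the posterior is Markov, with an explicit transition system. This system has a transition intensity at all times other than the observed values, on a set of states which carries the posterior distribution.

*Keywords:* Markov jump process; transition system; posterior distribution; $h$-transform; Bayesian nonparametric statistics.

## 1 Introduction

A class of random cumulative distribution functions (c.d.f.'s) is convenient for Bayesian inference when conditioning on a sample does not lead outside the class. The classical examples are the Dirichlet processes of (Ferguson, 1973) and the neutral to the right processes of (Doksum, 1974). The much larger class of Markov random c.d.f.'s has the same property, by (Balan, 2004a).

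For Markov jump priors with bounded rates, (Balan, 2004b) computes the posterior transition probabilities and shows that they are again of jump type, apart from fixed discontinuities at the data. That proof, the only one known to us, starts from the general theorem and the integral Bayes equation of (Balan, 2004a). The equation is solved by differentiating its two sides with the help of the forward and backward equations. The Chapman-Kolmogorov relationship is then checked case by case, and larger samples require a further differentiation in several variables.

The proof given here needs none of these steps. Given $F$, the probability that $m$ specified observations fall in $(y-\epsilon,y]$ is $(F_y-F_{y-\epsilon})^m$. Dividing by $\epsilon$ and using the definition of the transition intensity, we find that a value $y$ observed $m$ times inserts one jump at time $y$, weighted by the $m$-th power of its size. The joint law of $F$ and the sample is therefore a product of kernels, and the posterior is obtained by normalizing this product. Beyond the Markov property, we use only basic measure theory and the mean value theorem.

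The ingredients have a history. Conditioning on shrinking intervals is a familiar device for neutral to the right priors (Ferguson, Phadia, 1979; Hjort, 1990), and ties are organized by partitions in (James, 2006). The normalization is the $h$-transform of (Doob, 1957). It appears for a finite chain and one observation in Lemma B.1 of (Balan, 2004a), and for Campbell measures in (Evans, Hening, 2016). Our Lemma 3.1 is an identity of the "multiple Lévy system" type, studied for Lévy processes in (Bogdan et al., 2014). No result of these papers is assumed below.

We recover Theorems 3.2 and 3.4 and Proposition 3.3 of (Balan, 2004b), and we prove their extensions to any sample size. The formula printed in Theorem 4.2 there, for samples of size $n\ge 2$, needs two corrections, one in the denominator and one at ties. We prove the corrected formula and show by an example that both changes are necessary. All these references are to the manuscript of May 5, 2004. We have not seen the journal version, which may differ.

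The article has the following plan. Section 2 fixes the assumptions on the prior. Section 3 derives the posterior distribution and its infinitesimal behavior. Section 4 compares the result with the earlier formulas. One technical lemma is proved in the appendix.

## 2 Markov Jump C.D.F.'s

A kernel $K(z;dw)$ on $[0,1]$ acts on bounded Borel functions by $Kf(z)=\int f(w)K(z;dw)$. Products of kernels and functions are evaluated from right to left, a function acting by multiplication. We write $\|f\|$ for the supremum norm. We say that $g_\epsilon\to g$ *boundedly* if the convergence is pointwise and $\sup_\epsilon\|g_\epsilon\|<\infty$.

A *transition system* is a family $Q=(Q_{st})_{0\le s\le t}$ of probability kernels on $[0,1]$ with $Q_{ss}=I$ and $Q_{su}=Q_{st}Q_{tu}$ for $s\le t\le u$. A *random c.d.f.* is a process $F=(F_t)_{t\ge0}$ with non-decreasing right-continuous paths, $F_0=0$ and $\lim_{t\to\infty}F_t=1$. It is *$Q$-Markov* if

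$$\mathcal E\prod_{i=1}^r f_i(F_{t_i})=\big(Q_{0t_1}f_1Q_{t_1t_2}f_2\cdots Q_{t_{r-1}t_r}f_r\big)(0) \tag{1}$$

for all $0\le t_1<\dots<t_r$ and all bounded Borel functions $f_i$.

Throughout, the prior system $Q$ satisfies the following conditions, labelled as in (Balan, 2004b).

**(B)** $Q_{st}(z;[0,z))=0$ for all $s<t$ and all $z$.

**(C)** There are signed measures $\Pi_s(z;\cdot)$ such that, for all $s$, $z$ and Borel sets $\Gamma$,

$$\lim_{\epsilon\searrow0}\frac{Q_{s,s+\epsilon}(z;\Gamma)-\delta_z(\Gamma)}{\epsilon}=\lim_{\epsilon\searrow0}\frac{Q_{s-\epsilon,s}(z;\Gamma)-\delta_z(\Gamma)}{\epsilon}=\Pi_s(z;\Gamma).$$

At $s=0$ only the first limit is considered.

**(D)** The rates $\lambda_s(z):=-\Pi_s(z;\{z\})$ are bounded by a constant $c$. We take $c\ge1$.

Condition (C) is what makes $Q$ a system of jump type, and $\Pi$ is its *transition intensity*. Removing the diagonal gives the positive kernels

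$$J_{ab}(z;\Gamma):=\frac{Q_{ab}(z;\Gamma\setminus\{z\})}{b-a},\qquad J_s(z;\Gamma):=\Pi_s(z;\Gamma\setminus\{z\}).$$

Both are concentrated on $(z,1]$, and $J_s(z;[0,1])=\lambda_s(z)$. The next lemma is all that we need to know about them. Both parts are standard, see (Feller, 1940) and (Royden, 1988), and a proof is included in the appendix.

**Lemma 2.1** *Assume (B), (C) and (D).*

*(i) For $a<b$ we have $J_{ab}(z;[0,1])\le c$, and hence $\|Q_{ab}f-f\|\le 2c(b-a)\|f\|$.*

*(ii) Let $(a,b)$ stand for $(s-\epsilon,s)$ or for $(s,s+\epsilon)$. If $g_\epsilon\to g$ boundedly as $\epsilon\searrow0$, then $J_{ab}\,g_\epsilon\to J_s\,g$ boundedly.*

## 3 The Posterior Distribution

Let $F$ be a $Q$-Markov random c.d.f. and let $\underline X=(X_1,\dots,X_n)$ be a *sample from $F$*. This means that, given $F$, the $X_i$ are independent with c.d.f. $F$.

Fix $\underline x\in(0,\infty)^n$. Let $y_1<\dots<y_k$ be its distinct coordinates and let $m_1,\dots,m_k$ be their multiplicities. To the value $y_j$ we attach the positive kernel

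$$K_j(z;dw):=(w-z)^{m_j}J_{y_j}(z;dw).$$

If $y_i,\dots,y_j$ are the values which lie in $(s,t]$, we put

$$L_{st}:=Q_{sy_i}K_i\,Q_{y_iy_{i+1}}K_{i+1}\cdots K_j\,Q_{y_jt},$$

and if there are none we put $L_{st}:=Q_{st}$. Finally, let $h_s:=L_{st}1$ for any $t\ge\max(s,y_k)$. The choice of $t$ does not matter. The dependence of $K_j$, $L$ and $h$ on $\underline x$ is suppressed. Directly from the definitions, $L_{st}1\le c^k$ and

$$L_{su}=L_{st}L_{tu},\qquad L_{st}h_t=h_s\qquad(s\le t\le u). \tag{2}$$

We first find the joint law of $F$ and $\underline X$. For $0\le t_1<\dots<t_r$ and bounded Borel functions $f_i\ge0$, let

$$G:=\prod_{i=1}^r f_i(F_{t_i}),\qquad \ell_G(\underline x):=\big(L_{0t_1}f_1L_{t_1t_2}f_2\cdots L_{t_{r-1}t_r}f_rh_{t_r}\big)(0). \tag{3}$$

Let $B=(B_1,\dots,B_k)$ be an ordered partition of $\{1,\dots,n\}$ into non-empty blocks, with sizes $m_1,\dots,m_k$. Let $S:=\{y\in\mathbb R^k:0<y_1<\dots<y_k\}$. We identify $y\in S$ with the vector $\underline x$ given by $x_i=y_j$ for $i\in B_j$. Let $A_B$ be the event that $\underline X$ has this form, and on $A_B$ let $Y\in S$ be the corresponding point.

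**Lemma 3.1** *For every Borel function $\phi\ge0$ on $S$,*

$$\mathcal E\big[G\,\phi(Y)\,1_{A_B}\big]=\int_S\phi(y)\,\ell_G(y)\,dy. \tag{4}$$

**Proof:** Since $G$ and $\ell_G$ are bounded, it suffices to treat a continuous $\phi$ with compact support in $S$, extended by zero to $\mathbb R^k$. Take $\epsilon$ so small that $y_1>\epsilon$ and $y_{j+1}-y_j>\epsilon$ on this support. Consider the event

$$W_\epsilon(y):=\{y_j-\epsilon<X_i\le y_j\ \text{ for all } j \text{ and all } i\in B_j\}.$$

By Fubini's theorem and conditioning on $F$,

$$\mathcal E\Big[G\,\epsilon^{-k}\!\int\phi(y)1_{W_\epsilon(y)}\,dy\Big]=\int\phi(y)\,\ell^\epsilon_G(y)\,dy, \tag{5}$$

where

$$\ell_G^\epsilon(y):=\epsilon^{-k}\,\mathcal E\Big[G\prod_{j=1}^k(F_{y_j}-F_{y_j-\epsilon})^{m_j}\Big].$$

We let $\epsilon\searrow0$ on both sides of (5).

*The left side.* For a given outcome, the points $y$ for which $W_\epsilon(y)$ occurs form the box

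$$\prod_{j=1}^k\Big[\max_{i\in B_j}X_i,\ \min_{i\in B_j}X_i+\epsilon\Big),$$

whose volume is at most $\epsilon^k$. If $X_i$ is not constant on some block, the box is empty for small $\epsilon$. Otherwise it is a cube of side $\epsilon$, and the average of $\phi$ over it tends to the value of $\phi$ at its lower corner. This value is $\phi(Y)$ on $A_B$ and zero off $A_B$. By bounded convergence, the left side of (5) tends to the left side of (4).

*The right side.* By Lemma 2.1(i), the conditional mean of $(F_{y_j}-F_{y_j-\epsilon})^{m_j}$ given the path up to time $y_j-\epsilon$ is at most $c\epsilon$. Successive conditioning gives $0\le\ell_G^\epsilon\le c^k\prod_i\|f_i\|$ on the support of $\phi$. It remains to show that $\ell^\epsilon_G(y)\to\ell_G(y)$ for each $y\in S$, which also shows that $\ell_G$ is measurable.

For small $\epsilon$, no interval $[y_j-\epsilon,y_j)$ contains a point $t_i$. By the Markov property, $\ell_G^\epsilon(y)$ is then the product (3) with each pair of factors $Q_{ay_j}K_j$ replaced by $Q_{a,y_j-\epsilon}K_j^\epsilon$, where

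$$K_j^\epsilon(z;dw):=\epsilon^{-1}(w-z)^{m_j}Q_{y_j-\epsilon,y_j}(z;dw)=(w-z)^{m_j}J_{y_j-\epsilon,y_j}(z;dw).$$

Suppose that $g_\epsilon\to g$ boundedly. Then $K_j^\epsilon g_\epsilon\to K_jg$ boundedly, by Lemma 2.1(ii) applied for each $z$ to the functions $w\mapsto(w-z)^{m_j}g_\epsilon(w)$. Also $Q_{a,y_j-\epsilon}\,g_\epsilon\to Q_{ay_j}g$ boundedly, because it differs from $Q_{ay_j}g_\epsilon$ by at most $2c\epsilon\|g_\epsilon\|$. The factors which do not depend on $\epsilon$ preserve bounded convergence too. Going through the product from right to left, we obtain $\ell^\epsilon_G(y)\to\ell_G(y)$. □

We now normalize. Put $\bar Q^{(\underline x)}_{ss}:=I$ and, for $s<t$,

$$\bar Q^{(\underline x)}_{st}(z;\Gamma):=\frac1{h_s(z)}\int_\Gamma h_t(w)\,L_{st}(z;dw)\qquad\text{if }h_s(z)>0. \tag{6}$$

If $h_s(z)=0$, put $\bar Q^{(\underline x)}_{st}(z;\cdot):=\delta_1$. We usually omit the superscript. By (2), each $\bar Q_{st}$ is a probability kernel, and

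$$L_{st}(h_tf)=h_s\,\bar Q_{st}f \tag{7}$$

at every point of $[0,1]$. Where $h_s=0$, both sides vanish because $|L_{st}(h_tf)|\le\|f\|h_s$.

Lemma 3.1 and (7) give the main result.

**Theorem 3.2** *Let $Q$ satisfy (B), (C) and (D). Let $F$ be a $Q$-Markov random c.d.f. and let $\underline X$ be a sample of size $n\ge1$ from $F$. For almost every $\underline x$ under the law of $\underline X$, we have $h_0(0)>0$, and the posterior distribution of $F$ given $\underline X=\underline x$ is that of a $\bar Q^{(\underline x)}$-Markov random c.d.f.*

**Proof:** The finitely many events $A_B$ are disjoint and their union has probability one. Taking $G=1$ in (4), we see that $\ell_1=h_0(0)$ is the density of $Y$ on $A_B$. It is therefore positive at almost every $\underline x$, and (4) says that

$$\mathcal E[G\mid\underline X=\underline x]=\frac{\ell_G(\underline x)}{h_0(0)}=\big(\bar Q_{0t_1}f_1\bar Q_{t_1t_2}f_2\cdots\bar Q_{t_{r-1}t_r}f_r\big)(0). \tag{8}$$

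The second equality comes from applying (7) to (3) repeatedly, starting at the right. This is (1) for $\bar Q$.

It remains to choose the null set independently of $G$. Take a regular conditional distribution of $F$ on the space of c.d.f.'s. Outside one null set, the first equality in (8) holds for all rational $t_i$ and all monomials $f_i$. The conditional expectation is right-continuous in $(t_1,\dots,t_r)$, since the paths are. So is $\ell_G$, by (2), Lemma 2.1(i) and the fact that $L_{t,t+\epsilon}=Q_{t,t+\epsilon}$ for small $\epsilon$. Hence (8) holds for all $t_i$, and monomials determine a law on $[0,1]^r$. □

**Remark:** By Lemma 2.1(i), $Q_{st}f(z)$ is continuous in $(s,t)$, so it is jointly Borel in $(s,t,z)$. Hence $J_s$ is a Borel kernel in $(s,z)$, and (6) is Borel in $(\underline x,z)$. Thus Theorem 3.2 gives in particular

$$\mathcal P(F_t\in\Gamma\mid\underline X,F_s)=\bar Q^{(\underline X)}_{st}(F_s;\Gamma)\quad\text{a.s.}$$

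The next two results have no exceptional values of $\underline x$.

**Proposition 3.3** *Let $Q$ satisfy (B), (C) and (D). For every $\underline x\in(0,\infty)^n$, the family $\bar Q^{(\underline x)}$ is a transition system which satisfies (B).*

**Proof:** Condition (B) is inherited from the factors of $L_{st}$. For $s<t<u$, relations (7) and (2) give

$$h_s\bar Q_{st}\bar Q_{tu}f=L_{st}(h_t\bar Q_{tu}f)=L_{st}L_{tu}(h_uf)=h_s\bar Q_{su}f.$$

This is the Chapman-Kolmogorov relationship at the points where $h_s>0$. At the other points both $\bar Q_{st}\bar Q_{tu}$ and $\bar Q_{su}$ equal $\delta_1$, since the state $1$ is absorbing by (B). □

We turn to condition (C). We consider the states where the quotient (6) is defined. These carry the posterior law of $F_s$, since (6) gives no mass to the zeros of $h$.

**Theorem 3.4** *Let $Q$ satisfy (B), (C) and (D). Let $\underline x\in(0,\infty)^n$, let $z\in[0,1]$ and let $\Gamma$ be a Borel set.*

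*(i) If $s\notin\{y_1,\dots,y_k\}$ and $h_s(z)>0$, then the limits in (C) exist for $\bar Q^{(\underline x)}$ and equal*

$$\bar\Pi_s(z;\Gamma):=\frac1{h_s(z)}\int\big(1_\Gamma(w)-1_\Gamma(z)\big)\,h_s(w)\,J_s(z;dw).$$

*(ii) Let $s=y_j$. If $h_s(z)>0$, then $\bar Q_{s,s+\epsilon}(z;\Gamma)\to\delta_z(\Gamma)$ as $\epsilon\searrow0$. If $K_jh_s(z)>0$, then*

$$\lim_{\epsilon\searrow0}\bar Q_{s-\epsilon,s}(z;\Gamma)=\kappa_j(z;\Gamma):=\frac{K_j(1_\Gamma h_s)(z)}{K_jh_s(z)},$$

*and $\kappa_j(z;\{z\})=0$.*

**Proof:** (i) Let $(a,b)$ be $(s-\epsilon,s)$ or $(s,s+\epsilon)$. For small $\epsilon$ we have $L_{ab}=Q_{ab}$, so $h_a=Q_{ab}h_b$. By Lemma 2.1(i), both $h_a$ and $h_b$ tend uniformly to $h_s$. In particular $h_a(z)>0$ for small $\epsilon$, and

$$\frac{\bar Q_{ab}(z;\Gamma)-\delta_z(\Gamma)}{\epsilon}=\frac1{h_a(z)}\int\big(1_\Gamma(w)-1_\Gamma(z)\big)\,h_b(w)\,J_{ab}(z;dw).$$

The conclusion follows from Lemma 2.1(ii).

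(ii) The preceding argument still applies to $(s,s+\epsilon)$, which gives the first claim. For small $\epsilon$ we have $L_{s-\epsilon,s}=Q_{s-\epsilon,s}K_j$. By Lemma 2.1(i), the numerator and the denominator of $\bar Q_{s-\epsilon,s}(z;\Gamma)$ in (6) tend to those of $\kappa_j(z;\Gamma)$. Finally, $K_j(z;\{z\})=0$. □

**Remark:** For $\underline x$ as in Theorem 3.2, $\kappa_j$ is the posterior conditional law of $F_{y_j}$ given $F_{y_j-}$. To see this, write $y=y_j$ and $a=y_{j-1}$, with $y_0=0$. The posterior law of $(F_{y-\epsilon},F_y)$ is

$$h_0(0)^{-1}\,(L_{0a}Q_{a,y-\epsilon})(0;dz)\,(Q_{y-\epsilon,y}K_j)(z;dw)\,h_y(w).$$

By Lemma 2.1(i), it converges in total variation to

$$h_0(0)^{-1}\,(L_{0a}Q_{ay})(0;dz)\,K_j(z;dw)\,h_y(w).$$

Since $F_{y-\epsilon}\to F_{y-}$, this limit is the law of $(F_{y-},F_y)$, and the claim follows. For $n=1$, this proves the formula suggested heuristically at the end of Section 3 of (Balan, 2004b).

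## 4 Samples of Size 1 and Larger

In this section we identify our formulas with those of (Balan, 2004b). That paper imposes two further conditions, which were not needed above.

Condition (C2) asks that $Q_{s+\epsilon,t}(z;\Gamma)\to Q_{st}(z;\Gamma)$ uniformly in $z$. It always holds, by Lemma 2.1(i). Condition (C1) asks that $Q_{st}(z;\{\lambda_t=0\})<1$ for $s<t$. It must be read for $z<1$, since (B) forces $Q_{st}(1;\cdot)=\delta_1$ and $\lambda_t(1)=0$.

Let $n=1$, and write $x$ for the observation and $K(z;dw)=(w-z)\Pi_x(z;dw)$. Then $h_s=1$ for $s\ge x$ and $h_s=Q_{sx}K1$ for $s<x$. Formula (6) becomes

$$\bar Q^{(x)}_{st}(z;\Gamma)=\begin{cases}Q_{st}(z;\Gamma)&\text{if }x\le s,\\[2pt] (Q_{sx}KQ_{xt}1_\Gamma)(z)\,/\,(Q_{sx}K1)(z)&\text{if }s<x\le t,\\[2pt] (Q_{st}1_\Gamma Q_{tx}K1)(z)\,/\,(Q_{sx}K1)(z)&\text{if }x>t.\end{cases}$$

The numerators are the quantities $R^{(x)}_{st}(z;\Gamma)$ of (Balan, 2004b). The denominator is $R_s^{(x)}(z)$, because $\Pi_x(w;[0,1])=0$. So Theorem 3.2 and Proposition 3.3 contain the results with the same numbers there.

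Moreover, $K1(w)>0$ exactly when $\lambda_x(w)>0$. Under (C1), therefore, $h_s(z)>0$ for all $s$ and all $z<1$. At $z=1$ we have $\bar Q_{st}(1;\cdot)=\delta_1$, and (C) is trivial. Thus $\bar Q^{(x)}$ satisfies (C) for every $z$ and every $s\ne x$. At $s=x$ the right limit is $\delta_z$, and the left limit is

$$\kappa_1(z;\Gamma)=\frac{\int_\Gamma(w-z)\Pi_x(z;dw)}{\int(w-z)\Pi_x(z;dw)}$$

whenever this quotient is defined. This is Theorem 3.4 of (Balan, 2004b).

Now let $n\ge2$. For distinct observations, the numerator $L_{st}(1_\Gamma h_t)(z)$ of (6) is the numerator in Theorem 4.2 of (Balan, 2004b). Our formula differs from the printed one in two ways.

1. The denominator must be the total mass $h_s(z)$ of the numerator. The printed denominator weights a jump from $w$ to $w'$ by $w'-z$ in place of $w'-w$. This makes no difference for one observation, but it does for two.
2. A value observed $m$ times must contribute one jump, with weight $(w'-w)^m$. The printed formula gives $m$ successive jumps.

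**Example:** Let $F_t=1-2^{-N_t}$, where $N$ is a Poisson process of rate $1$. Then $\Pi_s(z;\cdot)=\Pi(z;\cdot)=\delta_{(1+z)/2}-\delta_z$, and all the conditions above hold. With $u(z)=1-z$, we have

$$\Pi u=-\tfrac12u,\qquad \Pi u^2=-\tfrac34u^2,\qquad Q_{st}u=e^{-(t-s)/2}u,\qquad Q_{st}u^2=e^{-3(t-s)/4}u^2.$$

Take $n=2$, $s=0$ and $z=0$. For $x_1<x_2$,

$$h_0(0)=\tfrac18e^{-(x_2-x_1)/2}e^{-3x_1/4},$$

whereas the printed denominator is

$$\big(Q_{0x_1}\Pi\,(1-u)\,Q_{x_1x_2}\Pi\,(1-u)\big)(0)=\tfrac18e^{-(x_2-x_1)/2}\big(3e^{-3x_1/4}-2e^{-x_1/2}\big).$$

The latter is negative for $x_1>4\log(3/2)$.

Ties cannot be ignored either, since $\mathcal P(X_1=X_2)=\sum_{i\ge1}4^{-i}=1/3$. For $x_1=x_2=x<t$, we have $h_0(0)=\frac14e^{-3x/4}$, and (6) gives

$$\bar Q_{0t}(0;\{1/2\})=e^{-t+3x/4}>0.$$

The printed numerator contains two jumps, so it gives no mass to $\{1/2\}$.

## A Appendix

**Proof of Lemma 2.1:** (i) Fix $z$ and let $q(s,t):=Q_{st}(z;\{z\})$. By (B), the state $z$ cannot be regained once it is left, so the Chapman-Kolmogorov relationship gives $q(s,u)=q(s,t)q(t,u)$. Consequently,

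$$q(a,t+\epsilon)-q(a,t)=q(a,t)\,[q(t,t+\epsilon)-1],$$

$$q(a,t)-q(a,t-\epsilon)=q(a,t-\epsilon)\,[q(t-\epsilon,t)-1].$$

By (C), both brackets equal $-\epsilon\lambda_t(z)+o(\epsilon)$. Hence $q(a,\cdot)$ is continuous on $[a,\infty)$. The same identities then show that it is differentiable on $(a,\infty)$, with derivative $-\lambda_t(z)q(a,t)\in[-c,0]$. The mean value theorem gives $1-q(a,b)\le c(b-a)$, which is the first claim. The second follows from

$$Q_{ab}f(z)-f(z)=(b-a)\int\big(f(w)-f(z)\big)J_{ab}(z;dw).$$

(ii) Boundedness follows from (i). Fix $z$. By (C), $J_{ab}(z;\Gamma)\to J_s(z;\Gamma)$ for every Borel set $\Gamma$. By (i) and uniform approximation with simple functions, $J_{ab}f(z)\to J_sf(z)$ for every bounded Borel function $f$.

Now let $\epsilon$ run through a sequence $\epsilon_l\to0$, and put $d_p:=\sup_{l\ge p}|g_{\epsilon_l}-g|$. For every $p$,

$$\limsup_{l\to\infty}\big|J_{ab}(g_{\epsilon_l}-g)(z)\big|\le\lim_{l\to\infty}J_{ab}d_p(z)=J_sd_p(z).$$

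The right side tends to $0$ as $p\to\infty$, by bounded convergence. Since $J_{ab}g(z)\to J_sg(z)$, the result follows. □
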